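# Local exact controllability of ideal incompressible magnetohydrodynamic flows in a sealed duct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ideal incompressible magnetohydrodynamics in a rectangular duct of dimension two or three, all of whose walls are impermeable. The only control is the tangential velocity on the two end walls. We prove local exact controllability near every smooth, nonvanishing axial shear field, in any time larger than the longest Alfvén crossing time. The equilibrium and the data must be compatible with reflection in the side walls, and the magnetic fields must be small volume-preserving deformations of the equilibrium. In any shorter time, some arbitrarily small velocities of any given finite smoothness cannot be brought to rest by a classical solution, however large the control. In the plane we give necessary and sufficient conditions for a nearby state to be steerable to the equilibrium.

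## Introduction

Boundary controllability of perfect incompressible fluids rests on exchanging the fluid. This is so for the Euler equations in the works of Coron [5] and Glass [9]. It is also so for ideal magnetohydrodynamics (MHD) in the work of Rissel and Wang [16], who sweep a planar duct with a strong uniform flow. This article asks whether any fluid has to cross the boundary at all.

Without a magnetic field it does, since a classical Euler flow in an impermeable container is determined by its initial state. In the Elsässer formulation of [16], however, vorticity is carried by the sum and the difference of the velocity and the magnetic field. Where field lines meet a wall, these two fields cross it even if the fluid does not. One may therefore hope to flush the duct with Alfvén waves.

Let $d\in\{2,3\}$ and $\Omega:=(0,L)\times\prod_{i=2}^d(0,W_i)$, and write $x=(x_1,x')$. The boundary $\Gamma$, with outward normal $n$, consists of the end walls $\Gamma_0:=\Gamma\cap\{x_1\in\{0,L\}\}$ and the side walls. With the permeability normalized to one, the velocity $u$, the magnetic field $H$ and the total pressure $p$ satisfy

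$$
\begin{cases}
\partial_tu+(u\cdot\nabla)u-(H\cdot\nabla)H+\nabla p=0&\text{in }\Omega\times(0,T),\\
\partial_tH+(u\cdot\nabla)H-(H\cdot\nabla)u=0&\text{in }\Omega\times(0,T),\\
\operatorname{div}u=\operatorname{div}H=0&\text{in }\Omega\times(0,T),\\
u\cdot n=0&\text{on all of }\Gamma\times(0,T),\\
H\cdot n=0&\text{on }(\Gamma\setminus\Gamma_0)\times(0,T).
\end{cases}\tag{0.1}
$$

The control is the tangential velocity on $\Gamma_0$, that is, the motion of the footpoints of the field lines. A solution is *classical* if $u,H\in C^1(\overline\Omega\times[0,T])$. One state is *joined* to another in time $T$ if they are the values of a classical solution at $t=0$ and $t=T$. Since $(-u,H)(\cdot,T-t)$ is a solution whenever $(u,H)$ is, solutions can be reversed.

We work near the equilibria $(0,\overline H)$, where

$$
\overline H:=B(x')e_1,\qquad B>0,\qquad T_*:=\frac{L}{\min B}.
$$

The shear of $B$ need not be small. The number $T_*$ is the time an Alfvén wave needs to cross the duct along the slowest field line.

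Two obstructions appear that are absent from [16]. The magnetic field is frozen into a fluid that is never replaced, and small-time controllability fails. We show that they leave room for local exact controllability in every time $T>T_*$.

## 1. Main results and outline of the work

Fix an integer $m\ge2$ and an exponent $d<r<\infty$. The edges of $\Omega$ are treated by reflection. Put

$$
\mathbb T:=\prod_{i=2}^d\mathbb R/2W_i\mathbb Z,\qquad \mathcal C:=(0,L)\times\mathbb T .
$$

A function is *even* if it is even in $x_i$ for each $i\ge2$. A vector field is *symmetric* if, for each $i\ge2$, its $i$-th component is odd in $x_i$ and the others are even in $x_i$. We use the following spaces.

- $V^k$ consists of the symmetric fields in $W^{k,r}(\mathcal C)$, with norm $\|\cdot\|_k$.
- $V_0^k:=\{f\in V^k: f_1=0\text{ on }\partial\mathcal C\}$ and $V^k_\sigma:=\{f\in V_0^k:\operatorname{div}f=0\}$.
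- $\mathcal X^k:=C^0([0,T];V^k)\cap C^1([0,T];V^{k-1})$.

Symmetric fields are identified with their restrictions to $\Omega$, which are tangent to the side walls. Every field in $W^{k,r}(\Omega)$ that vanishes near the side walls belongs to $V^k$. Elements of $\mathcal X^m$ are $C^1$ in $(x,t)$.

**Throughout, $B\in C^\infty(\mathbb T)$ is even and positive.**

A *configuration* is a map $X=\mathrm{id}+\xi$ with $\xi\in V_0^{m+1}$ and $\det\nabla X=1$. For small $\xi$ it is a diffeomorphism of $\overline{\mathcal C}$ and of $\overline\Omega$. It carries $\overline H$ to the field $X_*\overline H:=((\overline H\cdot\nabla)X)\circ X^{-1}$.

**Theorem 1.1.** *Let $T>T_*$. There are $\delta,C>0$ with the following property. Let $X^0,X^T$ be configurations, let $u^0,u^T\in V^{m+1}_\sigma$, and suppose that*

$$
\varepsilon:=\sum_{\tau\in\{0,T\}}\big(\|X^\tau-\mathrm{id}\|_{m+1}+\|u^\tau\|_{m+1}\big)<\delta .
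$$

*Then (0.1) has a solution with $u,H\in\mathcal X^m$ and*

$$
(u,H)(\cdot,\tau)=(u^\tau,X^\tau_*\overline H)\quad\text{for }\tau\in\{0,T\},\qquad
\sup_{t}\big(\|u\|_m+\|H-\overline H\|_m\big)\le C\varepsilon .
$$

*Moreover, the flow of $u$ from time $0$ to time $T$ is $X^T\circ(X^0)^{-1}$.*

In the plane the hypotheses can be put in Eulerian form, and they are then necessary. Define the flux function and its distribution function by

$$
\psi_H(x):=\int_0^{x_2}H_1(x_1,s)\,ds,\qquad A_H(c):=|\{x\in\Omega:\psi_H(x)<c\}| .
$$

**Theorem 1.2.** *Let $d=2$ and $T>T_*$. There is $\delta>0$ such that the following holds. Consider pairs $(u^0,H^0)$ of divergence-free fields that satisfy the boundary conditions in (0.1) and $\|(u^0,H^0-\overline H)\|_{W^{3,r}(\Omega)}<\delta$. Such a pair can be joined to $(0,\overline H)$ in some time if and only if*

$$
A_{H^0}=A_{\overline H}\qquad\text{and}\qquad\operatorname{curl}u^0=\operatorname{curl}H^0=0\ \text{ on the side walls.}\tag{1.1}
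$$

*Any two such pairs that satisfy (1.1) can be joined in time $T$.*

The threshold $T_*$ is sharp, with no restriction on the size of the control.

**Theorem 1.3.** *Let $0<T<T_*$, let $k\ge3$ be an integer, and put $O:=\{x\in\Omega:x_1+TB(x')<L\}$. If $u^0\in C^k(\overline\Omega)$ and $(u^0,\overline H)$ can be joined to $(0,\overline H)$ in time $T$, then $\partial_1u^0\in W^{k,2}_{\rm loc}(O)$.*

*In particular, there is a divergence-free $u^0\in C_c^k(\Omega)$ such that $(\epsilon u^0,\overline H)$ cannot be joined to $(0,\overline H)$ in time $T$ for any $\epsilon\ne0$.*

Theorem 1.1 has two consequences for large data.

**Corollary 1.4.**

1. *Let $T>0$ and $u^0,u^T\in V_\sigma^{m+1}$ be arbitrary. For all sufficiently large $\Lambda$, the state $(u^0,\Lambda\overline H)$ can be joined to $(u^T,\Lambda\overline H)$ in time $T$.*
2. *Let $d=3$. Let $(g_s)_{s\in[0,1]}$ be a smooth family of area-preserving diffeomorphisms of $\mathbb T$ that commute with the reflections, with $g_0=\mathrm{id}$. Then $(0,\overline H)$ can be joined in some time to $(0,(B\circ g_1^{-1})e_1)$, by a solution that moves each particle from $x$ to $(x_1,g_1(x'))$.*

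**Remark 1.5.** The control is obtained as the trace of $u$ on $\Gamma_0$, and it determines the solution. Indeed, the difference $(w,h)$ of two classical solutions satisfies

$$
\frac{d}{dt}\int_\Omega(|w|^2+|h|^2)\le2\int_{\Gamma_0}(H\cdot n)\,w\cdot h+C\int_\Omega(|w|^2+|h|^2),
$$

and the boundary term vanishes when the controls agree. In the plane the control is a single scalar function.

**Remark 1.6.** By Alfvén's theorem, every field reachable from $\overline H$ is its image under a volume-preserving diffeomorphism. Theorem 1.1 adds that this map is regular, symmetric and close to the identity. If $d=2$ and $H_1>0$, then $A_H'(c)$ is the crossing time of the field line $\{\psi_H=c\}$, and $A_H$ is shared by exactly one axial shear field. Thus the profile $B$ labels the invariant class in which Theorem 1.2 takes place.

**Remark 1.7.** The solutions have one derivative less than the prescribed velocities. We do not treat $T=T_*$, or arbitrary large data for a fixed $B$. For $d=3$ we do not claim that compatibility with the reflections is necessary.

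### 1.1. Related literature and outline of the proofs

The global result of Rissel and Wang [16] allows the gradient of a harmonic function in the induction equation. Kukavica, Novack and Vicol [10] removed this force in the rectangle for fields with zero flux through the duct, and showed that the flux is conserved. Rissel [15] treated further planar domains and interior controls, and Kukavica and Ożański [11] treated three-dimensional domains.

The boundary controls in these works let fluid in and out, and the results without a force pass through the state $H=0$. Here no fluid is exchanged, there is no force, and the flux is nonzero. We know of no earlier exact controllability result for (0.1). Driving a line-tied field by footpoint motions is the setting of Parker's model of the solar corona [14].

The scheme of [16] prescribes $H\cdot n$ on $\Gamma_0$. In a sealed duct this quantity is transported by the control, so we use Lagrangian coordinates, in which the induction equation holds identically. The resulting wave equation along field lines is classical. Its null structure is used for the Cauchy problem by Giardi [8] and in the work of Zhang discussed there; see also [1] for the interaction of Alfvén waves. Three difficulties remain.

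- The equations appear to lose a derivative, and the wave operator gains none across field lines. In a Weber-type formulation, the extra derivative in each nonlinear term points along the characteristic of its own equation, so it can be integrated.
- When $B$ is not constant, the pressure couples the two families of waves through a nonlocal operator that is not compact. We conjugate with a quadratic Carleman weight of the type used for wave equations [3]. The coupling then becomes the sum of a small and a compact operator.
- The remaining finite-dimensional defect is removed by the compactness–uniqueness argument of [2]; see also [7], and [6] for nonlocal transport equations. This leads to an overdetermined Stokes-type eigenvalue problem, which we exclude with a divergence-free multiplier of Rellich type.

For the controllability of isotropic wave equations with a pressure term, see Lions [13]. For crossing times in one-dimensional quasilinear systems, see Li and Rao [12].

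Section 2 collects tools. Section 3 deduces Theorems 1.1 and 1.2 and Corollary 1.4 from a Lagrangian result, which is proved in Section 4. Section 5 proves Theorem 1.3.

## 2. Preparations and notations

Let $\mathbb P$ be the Leray projector of $\mathcal C$. The following facts are classical; see [4] for the third.

**(F1)** For $k\ge0$ and $1<q<\infty$, the Neumann problem for the Laplacian gains two derivatives in $W^{k,q}(\mathcal C)$, and $\mathbb P$ is bounded on $W^{k,q}(\mathcal C)$.

**(F2)** If $f\in V^0$ has divergence and curl in $W^{k,r}$, and $f_1=0$ on $\partial\mathcal C$, then
$$\|f\|_{k+1}\le C(\|\operatorname{div}f\|_k+\|\operatorname{curl}f\|_k).$$
There is no lower-order term, because the harmonic fields tangent to $\partial\mathcal C$ are constant and orthogonal to $e_1$, so only the zero field is symmetric.

**(F3)** For $k\ge2$, the $W^{k,r}$ diffeomorphisms of $\overline{\mathcal C}$ form a topological group. They act continuously by composition on $W^{j,r}$ for $j\le k$, with uniform bounds near the identity.

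By (F2), $\|\mathbb Pf\|_{k+1}\le C\|\operatorname{curl}f\|_k$ for symmetric $f$. If $\omega$ is smooth and even, then $\mathbb P(\omega f)-\omega\mathbb Pf$ has divergence $-\nabla\omega\cdot\mathbb Pf$, curl $\nabla\omega\wedge(f-\mathbb Pf)$, and zero normal trace. Hence

$$
[\mathbb P,\omega]:V^k\to V^{k+1}\ \text{ is bounded for }k\ge0.\tag{2.1}
$$

Let $\pi$ be an extension operator from $\mathcal C$ to $\mathbb R\times\mathbb T$, given by higher-order reflection in $x_1$ and a cutoff. We take it bounded on $W^{k,r}$ and on $C^k$ for $k\le m+1$. Outside $\mathcal C$, the value $\pi f(x)$ is a finite linear combination of values of $f$ at points with the same $x'$.

Put

$$
S:=B\partial_1,\qquad D_\pm:=\partial_t\pm S,\qquad \Phi_t(x):=(x_1+tB(x'),x'),\qquad \mathcal La:=Sa+a_1\nabla B .
$$

Thus $\Phi_t$ is the flow of $\overline H$, and $\mathcal L$ is its Lie derivative on one-forms. We write

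$$f\cdot dg:=\sum_if_i\nabla g_i,\qquad X^*a:=(a\circ X)\cdot dX.$$

For symmetric fields, $a\simeq b$ means that $a-b$ is a gradient, or equivalently that it is curl-free. This relation is preserved by $\partial_t$, by $\mathcal L$ and by pull-back. Also,

$$
\partial_t(\Phi_{\pm t}^*a)=\Phi_{\pm t}^*(\partial_t\pm\mathcal L)a .
$$

The first lemma prevents a loss of derivatives in the iteration.

**Lemma 2.1.** *There are bounded bilinear maps $Q^\pm:\mathcal X^{m+1}\times\mathcal X^{m+1}\to\mathcal X^{m+1}$ such that*

$$
(\partial_t\pm\mathcal L)Q^\pm(\xi,\eta)\simeq D_\pm\xi\cdot d\eta .
$$

*Proof.* We first show that scalar functions $\mathsf f,\mathsf g\in C^0_tW^{m,r}\cap C_t^1W^{m-1,r}$ satisfy

$$
\Big\|\int_0^t\mathsf g\,\partial_t\mathsf f\,ds\Big\|_{C^0_tW^{m,r}}\le C\|\mathsf f\|\,\|\mathsf g\|,\tag{2.2}
$$

with the norms of that space on the right. By density we may take them smooth. For a spatial multi-index with $|\beta|=m$, integration by parts in time gives

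$$
\partial^\beta\int_0^t\mathsf g\,\partial_t\mathsf f
=\big[\mathsf g\,\partial^\beta\mathsf f\big]_0^t-\int_0^t\partial_t\mathsf g\,\partial^\beta\mathsf f
+\sum_{0\ne\beta'\le\beta}\binom\beta{\beta'}\int_0^t\partial^{\beta'}\mathsf g\,\partial^{\beta-\beta'}\partial_t\mathsf f .
$$

Since $m\geq2$ and $W^{1,r}\subset L^\infty$, each product has one bounded factor and one factor in $L^r$. Lower derivatives are controlled because $W^{m-1,r}$ is an algebra. This proves (2.2).

Let $\mathcal C':=(-\ell,L+\ell)\times\mathbb T$ with $\ell:=T\max B$, and let $\mathbb P'$ be its Leray projector. On $\mathcal C'$ put

$$
f:=(\pi\xi)\circ\Phi_{\pm t},\qquad g:=(\pi\eta)\circ\Phi_{\pm t},\qquad Y(t):=\int_0^t\partial_tf\cdot dg\,ds .
$$

Then $Y\in C^1_tW^{m,r}$. The components of $\operatorname{curl}Y$ are sums of terms $\pm\int_0^t\partial_lg_i\,\partial_t\partial_jf_i$, so they lie in $C^0_tW^{m,r}$ by (2.2). By (F1) and (F2) on $\mathcal C'$, we get $\mathbb P'Y\in C_t^0W^{m+1,r}\cap C^1_tW^{m,r}$.

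Let $Q^\pm(\xi,\eta)$ be the restriction of $\Phi_{\mp t}^*\mathbb P'Y$ to $\mathcal C$. Then

$$
(\partial_t\pm\mathcal L)Q^\pm\simeq\Phi^*_{\mp t}(\partial_tf\cdot dg)=D_\pm\xi\cdot d\eta .\qquad\square
$$

We next rewrite the volume constraint. For $\xi\in V_0^{m+1}$, the function

$$h(\xi):=1+\operatorname{div}\xi-\det(I+\nabla\xi)$$

is an even function, polynomial in $\nabla\xi$, without constant or linear terms. It has mean zero for small $\xi$, since $\mathrm{id}+\xi$ is then a diffeomorphism of $\overline{\mathcal C}$. Let $G(\xi):=\nabla\phi$, where $\Delta\phi=h(\xi)$ and $\partial_1\phi=0$ on $\partial\mathcal C$.

**Lemma 2.2.** *On small balls of radius $\rho$ in $V_0^{m+1}$, and in $\mathcal X^{m+1}\cap C^0_tV_0^{m+1}$, the map $G$ is Lipschitz into the same space with constant $C\rho$, and $G(0)=0$. Moreover, $\det(I+\nabla\xi)=1$ if and only if $\xi=\mathbb P\xi+G(\xi)$.*

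*Proof.* The first claim follows from (F1), since $W^{m,r}$ and $W^{m-1,r}$ are algebras. For the second, $\xi-\mathbb P\xi$ is the gradient with divergence $\operatorname{div}\xi$ and zero normal trace. $\square$

Finally, we record the Elsässer equations in Lagrangian form.

**Lemma 2.3.** *Let $(u,H)$ be a classical solution with $H(\cdot,0)=\overline H$, and let $X$ be the flow of $u$. Put $z^\pm:=u\pm H$, $j^\pm:=\operatorname{curl}z^\pm$, $Z^\pm:=z^\pm\circ X$ and $\Pi:=(\nabla p)\circ X$. Then*

$$
D_\pm X=Z^\pm,\qquad D_\mp Z^\pm=-\Pi,\qquad
D_\mp(j^\pm\circ X)=-\sum_i(\nabla z_i^\mp\wedge\partial_iz^\pm)\circ X .\tag{2.3}
$$

*Proof.* Since $u\cdot n=0$, the map $X$ is a volume-preserving $C^1$ diffeomorphism of $\overline\Omega$ that preserves each face. The fields $H\circ X$ and $SX$ solve the same linear differential equation in $t$, so they agree. This gives the first two identities.

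For the third, take the curl of $\partial_tz^\pm+(z^\mp\cdot\nabla)z^\pm=-\nabla p$ in the sense of distributions, and change variables in the weak formulation. As $j^\pm$ and the right-hand side are continuous, the identity holds in integrated form on every characteristic segment, including those in the side walls. $\square$

## 3. Proofs of the main results

The main step is the following proposition, whose proof is postponed to Section 4.

**Proposition 3.1.** *Let $T>T_*$. There are $\delta,C>0$ such that the following holds. Let $\mathrm{id}+\xi^0$ and $\mathrm{id}+\xi^T$ be configurations, let $v^0,v^T\in V^{m+1}$, and suppose that*
$$\varepsilon:=\sum_{\tau\in\{0,T\}}(\|\xi^\tau\|_{m+1}+\|v^\tau\|_{m+1})<\delta .$$
*Then there are $\xi,v\in\mathcal X^{m+1}$ with $\|\xi\|_{\mathcal X^{m+1}}\le C\varepsilon$ and $(\xi,v)(\tau)=(\xi^\tau,v^\tau)$ for $\tau\in\{0,T\}$, such that $X=\mathrm{id}+\xi$ is a configuration at each time and*

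$$
\partial_tX\cdot dX\simeq\mathcal Lv,\qquad SX\cdot dX-\overline H\simeq\partial_tv .\tag{3.1}
$$

*Proof of Theorem 1.1.* Put $\xi^\tau:=X^\tau-\mathrm{id}$. The curl of $(X^\tau)^*u^\tau$ contains only first derivatives of $u^\tau\circ X^\tau$ and of $X^\tau$. Hence (F2) and (F3) give $\|\mathbb P(X^\tau)^*u^\tau\|_{m+1}\le C\varepsilon$. Define $v^\tau$ by the linear ordinary differential equation in $x_1$

$$
\mathcal Lv^\tau=\mathbb P(X^\tau)^*u^\tau,\qquad v^\tau|_{x_1=0}=0 .
$$

Then $\|v^\tau\|_{m+1}\le C\varepsilon$, and Proposition 3.1 provides $X$ and $v$. Set

$$
u:=\partial_tX\circ X^{-1},\qquad H:=SX\circ X^{-1}.
$$

By (F3), these fields lie in $C^0([0,T];V^m)$ and obey the asserted bound. They are divergence-free because $X$ preserves volume. They satisfy the boundary conditions because they are symmetric and $\xi_1=0$ on $\partial\mathcal C$. The identity $\partial_t(H\circ X)=S(u\circ X)$ is the induction equation, and it gives $H\in\mathcal X^m$.

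We turn to the momentum equation. Since $\mathcal L\overline H=B\nabla B\simeq0$, (3.1) yields $\partial_t(X^*u)\simeq\mathcal L(X^*H)$. Therefore

$$
\iint X^*u\cdot\partial_t\tilde\eta-X^*H\cdot\big(S\tilde\eta-(\tilde\eta\cdot\nabla)\overline H\big)=0\tag{3.2}
$$

for all divergence-free $\tilde\eta\in C_c^1(\mathcal C\times(0,T))$. Given a smooth divergence-free test field $\eta$, define such a field $\tilde\eta$ by $(\tilde\eta\cdot\nabla)X=\eta\circ X$. Then

$$
\begin{aligned}
\partial_tX\cdot\partial_t(\eta\circ X)&=X^*u\cdot\partial_t\tilde\eta+\tfrac12\tilde\eta\cdot\nabla|\partial_tX|^2,\\
SX\cdot S(\eta\circ X)&=X^*H\cdot\big(S\tilde\eta-(\tilde\eta\cdot\nabla)\overline H\big)+\tfrac12\tilde\eta\cdot\nabla|SX|^2 .
\end{aligned}
$$

The last terms integrate to zero. Thus (3.2) becomes

$$
\iint u\cdot(\partial_t\eta+(u\cdot\nabla)\eta)-H\cdot(H\cdot\nabla)\eta=0 .
$$

It follows that

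$$u(t)-u(0)+\int_0^t\mathbb P\big((u\cdot\nabla)u-(H\cdot\nabla)H\big)\,ds$$

is curl-free. It is also symmetric, divergence-free and tangent to $\partial\mathcal C$, so it vanishes by (F2). Hence the momentum equation holds and $u\in\mathcal X^m$.

At $\tau\in\{0,T\}$ we have $X(\tau)=X^\tau$, which gives the magnetic field and the flow map. Also,
$$(X^\tau)^*u(\tau)\simeq\mathcal Lv^\tau\simeq(X^\tau)^*u^\tau .$$
So $u(\tau)-u^\tau$ is curl-free, and it vanishes by (F2). $\square$

*Proof of Theorem 1.2.* We begin with necessity. After reversing time, consider a classical solution that starts from $(0,\overline H)$.

The induction equation says that $\partial_t\psi_H+u\cdot\nabla\psi_H$ is constant in space. This quantity vanishes on the bottom wall. So $\psi_H$ is transported by an area-preserving flow, and $A_H$ is constant in time.

On a side wall, $\partial_1z_2^\pm=0$ and $j^\pm=-\partial_2z_1^\pm$. The right-hand side of the last equation in (2.3) is therefore bounded there by $C(|j^+|+|j^-|)$. At a corner, $\partial_2u_1=0$, because $u_1$ vanishes on $\Gamma_0$. Hence $j^+=-j^-$ at the corners. Initially $j^\pm=\mp B'=0$ on the side walls.

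Let $M(t)$ be the maximum of $|j^+|$ and $|j^-|$ on the side walls. Following a characteristic backward, and reflecting it at the corners, gives $M(t)\le C\int_0^tM$. Thus $M=0$, which proves (1.1).

For sufficiency we use Theorem 1.1 with $m=2$. Let $f$ be $u^0$ or $H^0$. On the side walls, $f_2=0$ and $\partial_2f_1=0$ by (1.1). Hence $\partial_2^2f_2=-\partial_1\partial_2f_1=0$ there as well. These are the matching conditions for $f\in V^3$.

It remains to write $H^0=X_*\overline H$ with a configuration $X$ that tends to the identity in $W^{3,r}$ as $H^0\to\overline H$. Put $\psi:=\psi_{H^0}$ and $\overline\psi(x_2):=\int_0^{x_2}B$. For small $\delta$ we have $H_1^0>0$, and (1.1) shows that $\psi$ and $\overline\psi$ take the same value on the top wall. Therefore

$$
\Psi(x):=\big(x_1,\overline\psi^{\,-1}(\psi(x))\big)
$$

is a $W^{4,r}$ diffeomorphism of $\overline{\mathcal C}$ that commutes with the reflection and tends to the identity. Write its inverse as $(x_1,y(x_1,z))$. For $0\le z\le W_2$,

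$$
\int_0^Ly(s,z)\,ds=A_{H^0}(\overline\psi(z))=A_{\overline H}(\overline\psi(z))=Lz .
$$

Consequently,
$$\Xi(x_1,z):=\Big(\int_0^{x_1}\partial_zy(s,z)\,ds,\ z\Big)$$
preserves both ends of $\mathcal C$. It tends to the identity in $W^{3,r}$, and its Jacobian $\partial_zy$ equals that of $\Psi^{-1}$. Thus $X:=(\Xi\circ\Psi)^{-1}$ is a configuration, and $\psi\circ X=\overline\psi$. Since $X$ preserves area, this means $H^0=X_*\overline H$. $\square$

*Proof of Corollary 1.4.* Solutions in $\mathcal X^m$ can be concatenated, because their time derivatives are determined by the state.

For (1), fix $T_1>T_*$ and let $\Lambda$ be large. By Theorem 1.1, we can join $(u^0/\Lambda,\overline H)$ to $(0,\overline H)$, and $(0,\overline H)$ to $(u^T/\Lambda,\overline H)$, each in time $T_1$. Rest for the time $\Lambda T-2T_1$ in between. Then rescale the solution to $\Lambda(u,H)(x,\Lambda t)$.

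For (2), fix $s_0\in[0,1]$. Apply Theorem 1.1 with the profile $B\circ g_{s_0}^{-1}$ and the configurations $(x_1,g_s\circ g_{s_0}^{-1}(x'))$. Any two of the equilibria $(B\circ g_s^{-1})e_1$ with $s$ near $s_0$ are then joined with the required particle motion. Finitely many such steps cover $[0,1]$. $\square$

## 4. Proof of the local controllability result

### 4.1. The linear problem

For a pair $\mathbf a=(a^+,a^-)$ of symmetric fields, define

$$
(P\mathbf a)^\pm:=(\partial_t\pm\mathcal L)a^\pm\mp\big(\mathbb P(a^++a^-)\big)_1\nabla B .
$$

**Proposition 4.1.** *Let $T>T_*$. Given $\mathbf f\in C^0([0,T];V^{m+1})^2$ and $\mathbf a^0,\mathbf a^T\in(V^{m+1})^2$, there is $\mathbf a\in(\mathcal X^{m+1})^2$, depending linearly and continuously on these data, such that*

$$
P\mathbf a=\mathbf f,\qquad\mathbf a(0)=\mathbf a^0,\qquad\mathbf a(T)=\mathbf a^T .
$$

We assume this for the moment and prove it in Section 4.4.

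### 4.2. Construction of a fixed point map

Let $\xi\in\mathcal X^{m+1}$ be small, with $\xi_1=0$ on $\partial\mathcal C$. We define $F(\xi)$ in three steps.

**Step 1.** With Lemmas 2.1 and 2.2, put
$$Q^\pm:=Q^\pm(\xi,\xi),\qquad N:=G(\xi)-\tfrac12\mathbb P(Q^++Q^-).$$

**Step 2.** Let $\mathbf c$ be the solution given by Proposition 4.1 of

$$
(P\mathbf c)^\pm=\pm2N_1\nabla B,\qquad c^\pm(\tau)=\xi^\tau\mp v^\tau+Q^\pm(\tau)\quad\text{for }\tau\in\{0,T\}.
$$

**Step 3.** Set $F(\xi):=\frac12\mathbb P(c^++c^-)+N$. Its first component again vanishes on $\partial\mathcal C$.

### 4.3. Existence of a fixed point

In the norm of $\mathcal X^{m+1}$, we have $\|F(0)\|\le C_0\varepsilon$. On small balls of radius $\rho$, the map $F$ is Lipschitz with constant $C\rho$. For small $\varepsilon$, it is therefore a contraction of the closed ball of radius $2C_0\varepsilon$. Let $\xi$ be its fixed point, and put

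$$
a^\pm:=c^\pm-Q^\pm,\qquad a:=\tfrac12(a^++a^-),\qquad v:=\tfrac12(a^--a^+).
$$

Step 3 gives $\xi=\mathbb Pa+G(\xi)$. Hence $\xi\simeq a$ and $\mathbb P\xi=\mathbb Pa$. By Lemma 2.2, $X=\mathrm{id}+\xi$ is a configuration at each time.

At $\tau\in\{0,T\}$ we have $a=\xi^\tau$ and $v=v^\tau$. Both $\xi(\tau)$ and $\xi^\tau$ are thus small solutions of $\eta=\mathbb P\xi^\tau+G(\eta)$. They coincide by Lemma 2.2.

By Steps 2 and 3, $(\partial_t\pm\mathcal L)c^\pm=\pm2\xi_1\nabla B$. Lemma 2.1 then gives

$$
(\partial_t\pm\mathcal L)a^\pm\simeq\pm2\xi_1\nabla B-D_\pm\xi\cdot d\xi .
$$

Take the half-sum and the half-difference, and use $a\simeq\xi$:

$$
\partial_t\xi+\partial_t\xi\cdot d\xi\simeq\mathcal Lv,\qquad
\mathcal L\xi-2\xi_1\nabla B+S\xi\cdot d\xi\simeq\partial_tv .
$$

The first relation is the first part of (3.1). The second is the other part, since

$$
SX\cdot dX-\overline H=S\xi+B\nabla\xi_1+S\xi\cdot d\xi\simeq\mathcal L\xi-2\xi_1\nabla B+S\xi\cdot d\xi .
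$$

This proves Proposition 3.1. $\square$

### 4.4. Proof of Proposition 4.1

Write $P=D+K$, where

$$
(D\mathbf a)^\pm:=D_\pm a^\pm,\qquad(K\mathbf a)^\pm:=\pm\big(a^\pm-\mathbb P(a^++a^-)\big)_1\nabla B .
$$

The operator $K$ is bounded on $E^k:=L^r(0,T;V^k)^2$. Throughout, $0\le k\le m+1$.

**Step 1. A right inverse of $D$.** Choose $\kappa$ with $T_*/T<\kappa<1$, and put

$$
\varphi(x,t):=\Big(\frac{x_1-L/2}{B(x')}\Big)^2-\kappa\Big(t-\frac T2\Big)^2,\qquad c_0:=\kappa T-T_*>0 .
$$

Then $D_\pm^2\varphi=2(1-\kappa)>0$ everywhere. On $\overline{\mathcal C}$, we have $D_\pm\varphi\ge c_0$ at $t=0$ and $D_\pm\varphi\le-c_0$ at $t=T$.

Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $\lambda\ge c_0^{-2}$, set $\theta^\pm:=\Theta(\sqrt\lambda D_\pm\varphi)$. With $y:=\Phi_{\pm(s-t)}(x)$, define

$$
(R\mathbf f)^\pm(x,t):=\int_0^t(\theta^\pm\pi f^\pm)(y,s)\,ds-\int_t^T\big((1-\theta^\pm)\pi f^\pm\big)(y,s)\,ds .
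$$

The operator $R$ is bounded from $E^k$ to $C^0([0,T];V^k)^2$, and $DR=I$.

Since $D_\pm\varphi$ increases along characteristics, $\theta^\pm=1$ on every characteristic that starts in $\overline{\mathcal C}$ at $t=0$. Likewise, $\theta^\pm=0$ on every characteristic that ends in $\overline{\mathcal C}$ at $t=T$. Hence

$$
R\mathbf f(0)=R\mathbf f(T)=0 .
$$

**Step 2. For large $\lambda$, $PR$ is Fredholm of index zero on each $E^k$.** Put $\omega:=e^{-\lambda\varphi}$ and $\tilde R:=\omega R\omega^{-1}$. Along a characteristic,

$$
\varphi(x,t)-\varphi(y,s)=(t-s)D_\pm\varphi(y,s)+(1-\kappa)(t-s)^2 .
$$

On the support of either integrand in $R$, the first term on the right is at least $-\lambda^{-1/2}|t-s|$. On these supports, therefore,

$$
\frac{\omega(x,t)}{\omega(y,s)}\le\exp\big(\sqrt\lambda|t-s|-(1-\kappa)\lambda|t-s|^2\big).\tag{4.1}
$$

The right-hand side has integral $C\lambda^{-1/2}$ with respect to $t-s$. For fixed $(x',t)$, the function $\varphi$ is larger outside $\mathcal C$ than inside. So the coefficients of $\omega\pi\omega^{-1}$ are bounded independently of $\lambda$.

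Apply $k$ spatial derivatives to $\tilde R\mathbf f$. The terms in which all of them fall on $\mathbf f$ have kernels bounded by a fixed multiple of (4.1). The other terms contain at most $k-1$ derivatives of $\mathbf f$. The maps $\Phi_t$ preserve volume, so Young's inequality in time gives

$$
\|\tilde R\mathbf f\|_{E^k}\le C\lambda^{-1/2}\|\mathbf f\|_{E^k}+C_\lambda\|\mathbf f\|_{E^{k-1}} .
$$

Here $C$ is independent of $\lambda$, and the last term is absent for $k=0$. Fix $\lambda$ so large that, for all $k\le m+1$,

$$\|K\tilde R\mathbf f\|_{E^k}\le\tfrac12\|\mathbf f\|_{E^k}+C_\lambda\|\mathbf f\|_{E^{k-1}} .$$

For small $\epsilon>0$, the operator $K\tilde R$ then has norm less than one for the equivalent norm $\sum_{j\le k}\epsilon^j\|\cdot\|_{E^j}$. Thus $I+K\tilde R$ is invertible on $E^k$.

Now

$$
\omega PR\omega^{-1}=I+K\tilde R+[\omega,K]R\omega^{-1},
$$

and we claim that the last term is compact. If $\mathbf f_n\rightharpoonup0$ in the reflexive space $E^k$, then $(R\omega^{-1}\mathbf f_n)(t)\rightharpoonup0$ in $(V^k)^2$ for each $t$, with a uniform bound. By (2.1), Rellich's theorem and dominated convergence, $[\omega,K]R\omega^{-1}\mathbf f_n\to0$ in $E^k$. This proves the claim and completes the step.

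**Step 3. The range of $P$ is dense.** For an open interval $I$, let $\mathcal T(I)$ be the space of symmetric pairs in $C_c^\infty(\overline{\mathcal C}\times I)$. These need not vanish on $\partial\mathcal C$. Let $\mathcal N(I)$ be the space of complex symmetric pairs in $L^{r'}(\mathcal C\times I)$ that annihilate $P\mathcal T(I)$, where $r'$ is the conjugate exponent. The following lemma is proved in Section 4.5.

**Lemma 4.2.** *If $\sigma\in\mathbb C$ and $e^{\sigma t}\mathbf Z(x)\in\mathcal N(I)$, then $\mathbf Z=0$.*

Suppose that $|I|>T_*$, and apply Steps 1 and 2 on $I$. For smooth $\mathbf f$, the pair $R\mathbf f$ is $C^1$ and vanishes at both endpoints of $I$. It is therefore a limit of elements of $\mathcal T(I)$ in $W^{1,r}(\mathcal C\times I)$. By density of smooth $\mathbf f$, the space $\mathcal N(I)$ annihilates the range of $PR$. So $\mathcal N(I)$ has finite dimension.

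Assume that $0\ne\zeta\in\mathcal N((0,T))$. Choose $I\Subset(0,T)$ with $|I|>T_*$, and a mollification $\tilde\zeta$ of $\zeta$ in time that is nonzero on $I$. Since $P$ commutes with time translations, all the derivatives $\partial_t^j\tilde\zeta$ belong to $\mathcal N(I)$.

Their span is finite-dimensional and invariant under $\partial_t$. It therefore contains an eigenvector $e^{\sigma t}\mathbf Z\neq0$, contrary to Lemma 4.2. Hence $P\mathcal T((0,T))$ is dense in $E^0$.

**Step 4. Conclusion.** Let $\nu$ be the dimension of the kernel of $PR$ in $E^0$. It equals the codimension of the range. By Step 3, there are $\mathbf e_1,\dots,\mathbf e_\nu\in\mathcal T((0,T))$ whose images under $P$ span a complement of that range. Choose $\ell_1,\dots,\ell_\nu\in(E^0)^*$ that are independent on the kernel, and put

$$
R_1\mathbf f:=R\mathbf f+\sum_i\ell_i(\mathbf f)\mathbf e_i .
$$

Then $PR_1$ is injective on $E^0$. On $E^{m+1}$ it is injective and Fredholm of index zero, hence invertible.

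To match the endpoint data, define $\mathbf b$ by

$$
b^\pm:=\Big(1-\frac tT\Big)(\pi a^{0,\pm})\circ\Phi_{\mp t}+\frac tT(\pi a^{T,\pm})\circ\Phi_{\pm(T-t)} .
$$

Both $\mathbf b$ and $P\mathbf b$ lie in $C^0([0,T];V^{m+1})^2$. The required solution is

$$
\mathbf a:=\mathbf b+R_1(PR_1)^{-1}(\mathbf f-P\mathbf b).
$$

It is continuous in time with values in $(V^{m+1})^2$, and the equation gives $\partial_t\mathbf a\in C^0([0,T];V^m)^2$. $\square$

### 4.5. Proof of Lemma 4.2

Put $\alpha:=Z^++Z^-$ and $\gamma:=Z^--Z^+$. For $a^\pm=a\mp v$, we have

$$
(P\mathbf a)^\pm=(\partial_ta-\mathcal Lv)\mp\big(\partial_tv-\mathcal La+2(\mathbb Pa)_1\nabla B\big).
$$

Testing with products of a function of $t$ and a field on $\overline{\mathcal C}$ gives

$$
\int_{\mathcal C}\alpha\cdot(\sigma a+\mathcal Lv)+\gamma\cdot\big(\sigma v+\mathcal La-2(\mathbb Pa)_1\nabla B\big)=0 .
$$

By symmetry, this holds for all smooth $a$ and $v$, whether symmetric or not. Write $\mathbb P((\gamma\cdot\nabla B)e_1)=(\gamma\cdot\nabla B)e_1-\nabla\phi$. We obtain

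$$
\begin{cases}
B\partial_1\alpha-(\alpha\cdot\nabla B)e_1=\sigma\gamma&\text{in }\mathcal C,\\
B\partial_1\gamma+(\gamma\cdot\nabla B)e_1=\sigma\alpha+2\nabla\phi&\text{in }\mathcal C,\\
\Delta\phi=\partial_1\gamma\cdot\nabla B&\text{in }\mathcal C,\\
\alpha=\gamma=0,\quad\partial_1\phi=0&\text{on }\partial\mathcal C.
\end{cases}\tag{4.2}
$$

The first two lines are ordinary differential equations in $x_1$ with zero initial values and smooth coefficients. Thus $\nabla\phi\in W^{j,r'}$ implies $\alpha,\gamma,\partial_1\gamma\in W^{j,r'}$. The Neumann problem then gives $\nabla\phi\in W^{j+1,r'}$. Starting from $j=0$, we see that $\alpha$, $\gamma$ and $\phi$ are smooth up to the boundary.

Taking divergences in (4.2) gives

$$B\partial_1\operatorname{div}\alpha=\sigma\operatorname{div}\gamma,\qquad B\partial_1\operatorname{div}\gamma=\sigma\operatorname{div}\alpha .$$

On $\partial\mathcal C$, (4.2) also gives $\partial_1\alpha=0$ and $\partial_1\gamma_1=0$. Both divergences therefore vanish there, and hence everywhere.

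*The case $\sigma=0$.* The first equation gives $\alpha=0$. Multiply the second by $\nabla B$, which is orthogonal to $e_1$, and use the third. The result is $\operatorname{div}(B^{-2}\nabla\phi)=0$. The Neumann condition gives $\nabla\phi=0$, and then $\gamma=0$.

*The case $\sigma\ne0$.* Eliminating $\gamma$ gives $B^2\partial_1^2\alpha=\sigma^2\alpha+2\sigma\nabla\phi$. Hence, for every smooth divergence-free $\eta$ that vanishes on $\partial\mathcal C$,

$$
\int B^2\,\partial_1\alpha\cdot\partial_1\overline\eta=-\sigma^2\int\alpha\cdot\overline\eta .\tag{4.3}
$$

Suppose that $\alpha\ne0$. The choice $\eta=\alpha$ shows that $-\sigma^2>0$. Next take

$$
\eta:=x_1\partial_1\alpha+\tfrac12\alpha-\alpha_1e_1 .
$$

This field is divergence-free, and it vanishes on $\partial\mathcal C$ because $\alpha$ and $\partial_1\alpha$ do. Take real parts in (4.3) and integrate by parts in $x_1$:

$$
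\sum_{i\ge2}\int B^2|\partial_1\alpha_i|^2=\sigma^2\int|\alpha_1|^2 .
$$

The two sides have opposite signs, so both vanish. This forces $\alpha=0$, a contradiction. Thus $\alpha=0$, and the first equation in (4.2) gives $\gamma=0$. $\square$

## 5. Proof of the lower bound on the control time

We prove Theorem 1.3. At time $T/2$, the solution inherits smoothness from the final state in the middle of the duct. We carry this regularity back to $t=0$ along one family of characteristics.

Use the notation of Lemma 2.3 and the labels $y=(x_1/B(x'),x')$, in which $D_\pm=\partial_t\pm\partial_{y_1}$. Let $\nabla_X$, $\operatorname{div}_X$ and $\operatorname{curl}_X$ be the Eulerian operators written in these labels, and put $J^\pm:=\operatorname{curl}_XZ^\pm$. Writing $*$ for bilinear expressions with constant coefficients, we have

$$
\operatorname{div}_XZ^\pm=0,\qquad D_\mp J^\pm=\nabla_XZ^+*\nabla_XZ^-,\qquad\partial_t\nabla X=\tfrac12\nabla(Z^++Z^-).\tag{5.1}
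$$

Consider the region

$$
U:=\{(y,t):0\le t\le T/2,\ \ t<y_1<L/B(y')-t\},
$$

with $y'$ in the open cross-section. Let $\mathcal W^j$ be the algebra of functions whose $y$-derivatives up to order $j$ lie in $L^\infty_tL^q_y$ on compact subsets of $U$, for every finite $q$.

Let $\chi\geq0$ be a smooth cutoff with compact support in $U$, and let $1<q<\infty$. At each time, the Calderón–Zygmund inequality for $(\chi f)\circ X^{-1}$ gives

$$
\|\chi\nabla f\|_{L^q}\le C\big(\|\chi\operatorname{div}_Xf\|_{L^q}+\|\chi\operatorname{curl}_Xf\|_{L^q}+\|f\|_{L^q(\operatorname{supp}\chi)}\big).\tag{5.2}
$$

Below, $\delta_h$ is a difference quotient in one of the $y$-directions. The symbol $\mathcal R$ stands for terms bounded in $L^\infty_tL_y^q$ on $\operatorname{supp}\chi$, uniformly in $h$.

**Step 1. $X$ and $Z^\pm$ belong to $\mathcal W^k$.** They belong to $\mathcal W^1$. Suppose that they belong to $\mathcal W^j$, where $1\le j<k$.

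Given a point of $U$, we can choose a cutoff that is positive there and has the form
$$\chi=\chi_0(y')\,\chi_1(y_1-t)\,\chi_2(y_1+t),$$
with $\chi_1$ nondecreasing and $\chi_2$ nonincreasing. Then $D_\pm\chi\le0$ and $\partial_t\chi\le0$.

Let $\partial:=\delta_h\partial_y^\beta$ with $|\beta|=j-1$, and put $\mathbf U:=(\nabla X,\nabla Z^+,\nabla Z^-)$. Both $\mathbf U$ and $(\nabla X)^{-1}$ are bounded on $\operatorname{supp}\chi$. The Leibniz rule therefore gives

$$
\partial\nabla_XZ^\pm=\nabla_X\partial Z^\pm+O(|\partial\nabla X|)+\mathcal R,\qquad
\partial(\nabla_XZ^+*\nabla_XZ^-)=O(|\partial\mathbf U|)+\mathcal R .
$$

Put
$$e(t):=\|\chi\partial\nabla X\|_{L^q}+\sum_\pm\|\chi\partial J^\pm\|_{L^q}.$$
By (5.2) with $f=\partial Z^\pm$, we get $\|\chi\partial\mathbf U\|_{L^q}\le C(e+1)$.

The operator $\partial$ commutes with $D_\pm$ and $\partial_t$, and $\chi$ does not increase in these directions. Integrating (5.1) gives

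$$e(t)\le e(0)+C\int_0^t(e+1).$$

Since $u^0\in C^k$, the quantity $e(0)$ is bounded uniformly in $h$. Grönwall's inequality now gives $X,Z^\pm\in\mathcal W^{j+1}$, which completes the induction.

Interior elliptic regularity for $\Delta p=-\sum_{i,l}\partial_iz_l^+\partial_lz_i^-$ also gives $\Pi\in\mathcal W^k$.

**Step 2. Smoothness at time $T/2$.** The map $X(T/2)$ sends the top slice of $U$ onto a set $\mathcal M$. This set consists of the points whose integral curves under $H(\cdot,T/2)$ remain in $\Omega$ for parameters in $[-T/2,T/2]$.

The reversed solution starts from the smooth state $(0,\overline H)$ and has the same magnetic field at time $T/2$. Step 1 applies to it for every $k$, with the same set $\mathcal M$. Hence $u$, $H$ and $\nabla p$ are $C^\infty$ in $\mathcal M$ at time $T/2$.

**Step 3. Propagation back to $t=0$.** Consider

$$
Y:=D_-Z^-=-\Pi-2\partial_{y_1}Z^-=\big(-\nabla p-2(H\cdot\nabla)z^-\big)\circ X .
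$$

By Step 1, $Y\in\mathcal W^{k-1}$. By Steps 1 and 2, $Y(T/2)\in W^{k,q}_{\rm loc}$ on the top slice of $U$.

We have $D_-\nabla_Xf=\nabla_XD_-f+\nabla_XZ^-*\nabla_Xf$, and $D_-Z^+=-\Pi\in\mathcal W^k$. Put $w:=D_-J^-$ and apply $D_-$ to the equations for $Z^-$ and $J^-$ in (5.1). Modulo $\mathcal W^{k-1}$, this gives

$$
\operatorname{div}_XY=0,\qquad\operatorname{curl}_XY=w,\qquad D_+w=\nabla_XZ^+*\nabla_XY .\tag{5.3}
$$

In the present labels, $O=\{0<y_1<L/B(y')-T\}$. Take $0\le\chi_0\in C_c^\infty(O)$ and $\chi:=\chi_0(y_1-t,y')$. For $0\le t\le T/2$, this cutoff has compact support in $U$, and $D_+\chi=0$.

Let $\partial:=\delta_h\partial_y^\beta$ with $|\beta|=k-2$. The coefficients in (5.3) belong to $\mathcal W^{k-1}$. So (5.2) gives

$$\|\chi\nabla\partial Y\|_{L^q}\le C(\|\chi\partial w\|_{L^q}+1),$$

and the last equation in (5.3) gives

$$
\|\chi\partial w(t)\|_{L^q}\le\|\chi\partial w(T/2)\|_{L^q}+C\int_t^{T/2}\big(\|\chi\partial w(s)\|_{L^q}+1\big)\,ds .
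$$

The first term on the right is bounded uniformly in $h$. Grönwall's inequality yields $Y(0)\in W^{k,q}_{\rm loc}(O)$. Since

$$Y(0)=-\Pi(0)-2B\partial_1u^0$$

and $\Pi(0)\in W^{k,q}_{\rm loc}(O)$, the first assertion follows.

**Step 4. An initial state that cannot be brought to rest.** The set $O$ is nonempty because $T<T_*$. Let $f=f_1(x_1)f_2(x')$ have compact support in $O$, where $f_1\in C_c^{k+1}\setminus W^{k+2,2}$ and $0\ne f_2\in C_c^\infty$. Put

$$u^0:=(\partial_2f)e_1-(\partial_1f)e_2 .$$

This field is divergence-free and belongs to $C_c^k(\Omega)$. However, $\partial_1u_2^0=-f_1''f_2$ does not belong to $W^{k,2}_{\rm loc}(O)$. The same is true of every nonzero multiple of $u^0$. $\square$

## References

[1] C. Bardos, C. Sulem and P.-L. Sulem, Longtime dynamics of a conductive fluid in the presence of a strong magnetic field. *Trans. Amer. Math. Soc.* 305 (1988), 175–191.

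[2] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30 (1992), 1024–1065.

[3] L. Baudouin, M. de Buhan and S. Ervedoza, Global Carleman estimates for waves and applications. *Comm. Partial Differential Equations* 38 (2013), 823–859.

[4] J. P. Bourguignon and H. Brezis, Remarks on the Euler equation. *J. Funct. Anal.* 15 (1974), 341–363.

[5] J.-M. Coron, On the controllability of 2-D incompressible perfect fluids. *J. Math. Pures Appl.* 75 (1996), 155–188.

[6] J.-M. Coron, L. Hu and G. Olive, Stabilization and controllability of first-order integro-differential hyperbolic equations. arXiv:1511.01078.

[7] M. Duprez and G. Olive, Compact perturbations of controlled systems. *Math. Control Relat. Fields* 8 (2018), 397–410.

[8] M. Giardi, Ideal MHD below the classical well-posedness threshold. arXiv:2609.01093.

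[9] O. Glass, Exact boundary controllability of 3-D Euler equation. *ESAIM Control Optim. Calc. Var.* 5 (2000), 1–44.

[10] I. Kukavica, M. Novack and V. Vicol, Exact boundary controllability for the ideal magneto-hydrodynamic equations. *J. Differential Equations* 318 (2022), 94–112.

[11] I. Kukavica and W. Ożański, Exact boundary controllability of the 3D incompressible ideal MHD system. arXiv:2410.02588.

[12] T. Li and B. Rao, Exact boundary controllability for quasi-linear hyperbolic systems. *SIAM J. Control Optim.* 41 (2003), 1748–1755.

[13] J.-L. Lions, On some hyperbolic equations with a pressure term. In *Partial Differential Equations and Related Subjects*, Pitman Res. Notes Math. Ser. 269, Longman, 1992.

[14] E. N. Parker, Topological dissipation and the small-scale fields in turbulent gases. *Astrophys. J.* 174 (1972), 499–510.

[15] M. Rissel, Exact controllability of incompressible ideal magnetohydrodynamics in two dimensions. *Pure Appl. Anal.* 7 (2025), 661–700.

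[16] M. Rissel and Y.-G. Wang, Global exact controllability of ideal incompressible magnetohydrodynamic flows through a planar duct. *ESAIM Control Optim. Calc. Var.* 27 (2021), 103.
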